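# A Direct Hardness Proof for the Chance-Alldifferent Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cire, Coban, and van Hoeve showed that it is NP-hard to decide whether a `chance-alldifferent` constraint has a solution, with numerical data given in binary. Their proof relies on a selection problem whose own hardness is established by a Turing reduction. We give a proof of a few lines, directly from Partition, that uses only the symmetry of a sum with random signs. It needs no intermediate problem and no binary search. It yields hardness under many-one reductions, even when all decision variables are fixed and each weight is uniform on two positive integers.

## 1 Introduction

When the costs in an optimization problem are uncertain, it is natural to require that a budget be met with a prescribed probability. In constraint programming, such requirements are studied within stochastic constraint programming [14], and in particular through global chance constraints [13]. For the designer of a propagator, a first question about such a constraint is whether its consistency can be decided efficiently.

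Cire, Coban, and van Hoeve [1] introduced `chance-alldifferent`, which asks for an assignment of distinct values whose random total weight is sufficiently likely to stay within a threshold. Their Theorem 1 states that deciding the existence of such an assignment is NP-hard. This result motivates their incomplete filtering algorithms. The reduction in [1] is short, but it starts from the *K-th Largest m-Tuple* problem, which already asks whether sufficiently many scenarios meet a threshold. The step from an ordinary NP-complete problem to a question of that kind is thus left to the literature.

In this note we take that step directly. The obstacle is that NP-complete problems on sums ask whether some sum *equals* a target, whereas a chance constraint measures all sums that are *at most* the target. The earlier arguments determine the unknown contribution of the smaller sums by repeated oracle calls. If the target is the center of a symmetric distribution, no such computation is needed: the probability of being at most the target exceeds 1/2 precisely when the target can be attained.

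Our main contribution is the resulting proof, given in Section 4. Its only external ingredient is the NP-completeness of Partition. Section 5 records three further consequences of the construction, none of which is needed for the main theorem.

## 2 Selection Problems and Related Work

The *K-th Largest m-Tuple* problem, due to Johnson and Mizoguchi [9], takes finite sets $X_1,\ldots,X_m$ of positive integers and integers $K$ and $B$. It asks whether at least $K$ tuples in $X_1\times\cdots\times X_m$ have sum at least $B$. The *K-th Largest Subset* problem of Johnson and Kashdan [8] asks whether at least $K$ subsets of a given set of positive integers have sum at most $B$.

Garey and Johnson [4] list both problems as NP-hard under Turing reductions. Their argument for the subset problem [4, p. 115] starts from Partition. It finds by binary search the number of subsets with at most half the total sum, and then tests whether this number drops when the bound is lowered by one. The proof in [1] adds a second reduction on top of such a result, in which tuples become scenarios.

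Haase and Kiefer [6] proved that both selection problems are PP-hard under Turing reductions, using two binary searches and the hardness of counting solutions to Subset Sum. They observed that this carries over to `chance-alldifferent`. They also recorded, following [7, p. 148], that NP-hardness of the subset problem under many-one reductions was unknown. Another route to the theorem of [1] is the result of Kleinberg et al. [11] that computing tail probabilities of sums of independent two-point variables is #P-hard. That route also requires a counting result, and a binary search to pass to the decision problem.

The symmetry that we use is elementary and is not our invention. Its closest earlier use known to us is by Freixas et al. [3, Theorem 9]. They show that recognizing proper, strong, or decisive weighted voting games is coNP-complete, by taking a Partition instance, placing the quota at or just above half the total weight, and comparing each coalition with its complement. They also note that exactly half of all coalitions win in a decisive game. What we add is the observation that this pairing, read as an identity between probabilities, replaces the whole chain of reductions behind the theorem of [1].

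## 3 The Constraint and Its Consistency Problem

We recall the definition from [1]. Let $X=\{x_1,\ldots,x_n\}$ be decision variables with finite domains $D(x_i)$. Each pair $(i,d)$ with $d\in D(x_i)$ has a discrete random weight $W_{i,d}$, and these weights are independent. Given a threshold $t$ and a probability level $\alpha$, a *solution* to `chance-alldifferent`$(X,W,t,\alpha)$ is a choice of pairwise distinct values $d_i\in D(x_i)$ such that

$$\Pr\left(\sum_{i=1}^n W_{i,d_i}\le t\right)\ge\alpha. \tag{1}$$

Each distribution is given as a list of outcomes and rational probabilities. As in the reduction of [1], numbers are written in binary and $\alpha$ is part of the input. The case of a fixed $\alpha$ is treated in Section 5.1.

*Example 1.* Take three variables with $D(x_i)=\{i\}$ and weights uniform on $\{1,3\}$, $\{2,6\}$, and $\{3,9\}$. The total weight is $12\pm1\pm2\pm3$, with equally likely outcomes

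$$6,\ 8,\ 10,\ 12,\ 12,\ 14,\ 16,\ 18.$$

The center 12 is attained because $1+2=3$, and the total is at most 12 with probability $5/8$. If the last weight is instead uniform on $\{4,12\}$, the total is $14\pm1\pm2\pm4$. Now the center is never attained, and the total is at most 14 with probability exactly $1/2$. □

## 4 Hardness by Symmetry

We reduce from *Partition*: given positive integers $a_1,\ldots,a_n$ in binary, decide whether there are signs $\varepsilon_i\in\{-1,1\}$ with $\sum_i\varepsilon_i a_i=0$. This problem is NP-complete under many-one reductions ([10]; [SP12] in [4]).

**Theorem 1.** *It is NP-hard, under polynomial-time many-one reductions, to decide whether a* `chance-alldifferent` *constraint has a solution. This holds even if every decision domain is a singleton and every weight is uniform on two positive integers.*

*Proof.* Given a Partition instance $a_1,\ldots,a_n$, let $\varepsilon_1,\ldots,\varepsilon_n$ be independent uniform signs, and set

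$$D(x_i)=\{i\},\qquad W_{i,i}=(2+\varepsilon_i)\,a_i,\qquad t=2\sum_{i=1}^n a_i,\qquad \alpha=\frac12+\frac1{2^{n+1}}.$$

Thus $W_{i,i}$ is uniform on $\{a_i,3a_i\}$, and the instance can be written down in polynomial time. Its only assignment has distinct values and total weight $t+Z$, where $Z=\sum_i\varepsilon_i a_i$. Hence there is a solution if and only if $\Pr(Z\le0)\ge\alpha$.

Let $N$ be the number of sign vectors for which $Z=0$. Reversing all signs shows that $\Pr(Z\le 0)=\Pr(Z\ge0)$. These two probabilities add up to $1+\Pr(Z=0)=1+N/2^n$, so

$$\Pr(Z\le0)=\frac12+\frac{N}{2^{n+1}}. \tag{2}$$

This is at least $\alpha$ if and only if $N\ge1$, that is, if and only if a partition exists. □

The instances in [1] also have singleton domains and uniform distributions on positive integers. Theorem 1 therefore recovers the original result, including its restrictions, with only two outcomes per weight and under a stricter notion of reduction.

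## 5 Extensions of the Construction

We keep the notation $Z$ and $N$ of Section 4, and write $A=\sum_i a_i$ and $M=A+1$, so that $|Z|<M$.

### 5.1 Fixed Probability Levels

In applications, $\alpha$ is often a constant such as 0.95. One extra variable handles this case.

**Corollary 1.** *For every fixed rational $\alpha\in(0,1)$, deciding whether a* `chance-alldifferent` *constraint with level $\alpha$ has a solution is NP-hard under many-one reductions, even with singleton decision domains.*

*Proof.* Let $\beta=1/2+2^{-(n+1)}$ and $c=\min\{\alpha,1-\alpha\}$. Let $Y$ be independent of the signs and take the values $-M$, $0$, $M$ with respective probabilities

$$\alpha-c\beta,\qquad c,\qquad 1-\alpha-c(1-\beta).$$

These are positive and sum to one. Add to the instance of Theorem 1 a variable with domain $\{n+1\}$ and weight $2M+Y$, and increase $t$ by $2M$. Since $|Z|<M$, the new threshold is met with probability

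$$\Pr(Z+Y\le0)=\alpha+c\,\bigl(\Pr(Z\le0)-\beta\bigr).$$

By (2), this is at least $\alpha$ if and only if $N\ge1$. □

### 5.2 Many-One Hardness of the Selection Problems

Identity (2) also removes the binary search from the classical results, which answers the question recorded in [6, 7].

**Corollary 2.** *K-th Largest m-Tuple and K-th Largest Subset, with numbers in binary, are NP-hard under many-one reductions.*

*Proof.* By (2), exactly $2^{n-1}+N/2$ sign vectors have $Z\le0$, and equally many have $Z\ge0$. This integer is at least $K=2^{n-1}+1$ if and only if $N\ge1$. For the tuple problem, take $X_i=\{a_i,3a_i\}$ and $B=2A$. The tuples with sum at least $B$ correspond to the sign vectors with $Z\ge0$.

For the subset problem, suppose first that the $a_i$ are distinct, and take $B=\lfloor A/2\rfloor$. The subset $\{a_i\mid\varepsilon_i=1\}$ has sum $(A+Z)/2$, which is at most $B$ exactly when $Z\le0$.

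To make the numbers distinct, replace the Partition instance beforehand by the $2n$ numbers $iM$ and $iM+a_i$, for $i=1,\ldots,n$. A zero signed sum of these numbers gives a signed sum of the $a_i$ that is divisible by $M$, and hence zero. Conversely, if $\sum_i\varepsilon_ia_i=0$, give $iM+a_i$ the sign $\varepsilon_i$ and $iM$ the sign $-\varepsilon_i$. □

### 5.3 Many-One Hardness for PP

Since (2) retains the exact value of $N$, it also turns the Turing hardness in [6] into many-one hardness. Here we use two published results. The first is that deciding whether a Boolean formula on $r$ variables has at least $2^{r-1}+1$ satisfying assignments is PP-complete under many-one reductions [5, 12]. The second is that from a formula with $s$ satisfying assignments one can compute, in polynomial time, nonnegative integers $b_1,\ldots,b_m,T$ such that exactly $s$ index sets $I$ satisfy $\sum_{i\in I}b_i=T$ ([2]; see also [6, Proposition 2]).

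**Corollary 3.** *Deciding whether a* `chance-alldifferent` *constraint has a solution is PP-hard under many-one reductions, even with singleton decision domains. In particular, the problem is not in NP unless NP = PP.*

*Proof.* Given a formula, compute $b_1,\ldots,b_m,T$ as above and put $K=2^{r-1}+1$. If $K>2^m$, then $s<K$, and we output a fixed inconsistent constraint. Otherwise we pass from Subset Sum to Partition by the usual device of adding two numbers [10]. With $S=\sum_i b_i$ and $n=m+2$, let

$$(a_1,\ldots,a_n)=(b_1,\ldots,b_m,\ 2T+1,\ S+1).$$

The last two numbers add up to more than $S$, so they have opposite signs whenever $Z=0$. If their signs are $(-1,+1)$, then $Z=0$ says that the $b_i$ with positive sign sum to $T$. Reversing all signs gives the other case. Hence $N=2s$.

Now use the construction of Theorem 1 with $\alpha=1/2+K/2^n\le 3/4$. Identity (2) remains valid if some $a_i$ is zero, in which case $W_{i,i}$ is the constant zero. It gives $\Pr(Z\le0)=1/2+s/2^n$, so there is a solution if and only if $s\ge K$. The last claim follows because NP is contained in PP and is closed under many-one reductions. □

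## 6 Conclusion and Future Work

We have derived the NP-hardness of `chance-alldifferent` from Partition by a single many-one reduction, whose correctness is the identity (2). Like the original proof, ours needs weights of large magnitude and makes no use of the choice between matchings. If the weights are integers written in unary, the probability in (1) can be computed for a given assignment in polynomial time by dynamic programming. A hardness proof for that setting would have to exploit the matching structure, and we have not addressed it here.
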